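\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\q}{\vec{q}}
\newcommand{\p}{\vec{p}}
\newcommand{\e}{\vec{e}}
\newcommand{\g}{\vec{g}}
\newcommand{\bc}{\vec{c}}
\newcommand{\bu}{\vec{u}}
\newcommand{\bv}{\vec{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xs}{\vec{x}^{\star}}

\begin{document}

\title{On Linear Convergence of Distributed Algorithms at a Bit Rate Independent of the Contraction Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
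\maketitle

\begin{abstract}
A distributed algorithm that runs over digital links must round its messages, and rounding slows it down. For a general class of algorithms that contract by a factor $\sigma$, Magn\'usson, Shokri-Ghadikolaei, and Li obtained the rate $\sigma+K/(2^b-1)$ with $b$ bits per dimension, where $K$ is determined by two Lipschitz constants. This guarantee requires more than $\log_2(K/(1-\sigma))$ bits. We show that the loss can be made proportional to $1-\sigma$, even if the update is a nonlinear function of the messages. In weighted maximum norms we obtain the rate $\sigma+(1-\sigma)K/2^b$. In inner-product norms the mean-square error contracts by $\sigma^2+(1-\sigma^2)16K^2/(4^b+16K^2)$, for every average bit rate $b\geq2$. In both cases $\log_2K+O(1)$ bits preserve the iteration complexity, however close $\sigma$ is to one. We give extensions to polyhedral and $\ell_p$ norms. Finally, we prove lower bounds for arbitrary protocols. They show that, in high dimension, the total number of bits used by our two schemes is asymptotically optimal, including the leading constant.
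\end{abstract}

\section{Introduction}

Iterative algorithms that run over a network are used to train models, to allocate radio resources, and to compute equilibria and value functions. Their cost is often dominated by the messages that the nodes exchange. That cost is the number of iterations multiplied by the number of bits per iteration. The two factors are linked, since coarser messages perturb the iterates and so call for more iterations.

Tsitsiklis and Luo~\cite{TL87} showed that a gradient method keeps its linear convergence if its quantization grid shrinks geometrically. Magn\'usson, Shokri-Ghadikolaei, and Li~\cite{MSL20} extended this principle to every algorithm that is $\sigma$-pseudo-contractive and Lipschitz continuous in its messages. With $b$ bits per dimension, their main theorem gives the rate
\begin{equation}\label{eq:old}
 \sigma+\frac{K}{2^b-1},
\end{equation}
where $K$ is defined in Eq.~\eqref{eq:K}. Michelusi, Scutari, and Lee~\cite{MSL22} allowed several exchanges per iteration and a wider family of quantizers. They use $O(\log(1+1/(1-\sigma)))$ bits per dimension. To our knowledge these are the best guarantees for general algorithms; see~\cite{CL10} for earlier work on quantized contractions. In both, a slow algorithm pays twice: it needs more iterations, and it needs longer messages in each of them.

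More is known when the messages enter the update through a weighted sum. Gradient methods then tolerate a fixed level of compression~\cite{DIANA,EF21,Kov21}, and so do methods for cocoercive variational inequalities~\cite{BGBL23}. With a single worker, differential quantization even retains the exact rate of gradient descent~\cite{LKH22}. For an average of general operators, the method of~\cite{Chr19} converges at any compression level, but at a fixed level its guaranteed rate is $1-\Theta((1-\sigma)^2)$. These methods rely on the additive structure. For a nonlinear update, an unbiased message does not give an unbiased step, and a past error cannot be undone by subtracting it from a later message.

This paper removes the second payment without any additive structure. Our contributions are the following.
\begin{itemize}
\item \emph{Relative loss in the rate:} For weighted maximum norms, we multiply the loss in Eq.~\eqref{eq:old} by $1-\sigma$. The same holds for every polyhedral norm, up to a constant that depends only on the norm and the domain. For inner-product norms, we gain this factor and also replace $K/2^b$ by its square (Theorem~\ref{thm:main}).
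\item \emph{Other norms:} We give a dimension-free bound in terms of the smoothness and convexity of the norm (Theorem~\ref{thm:general}). It improves the dependence on $1-\sigma$ for all $\ell_p$ norms with $1<p<\infty$. For a norm with no further structure it only recovers the order of Eq.~\eqref{eq:old}.
\item \emph{Communication complexity:} For maximum norms and inner-product norms we find the asymptotic number of bits needed to reach a given accuracy (Theorem~\ref{thm:lower}). The lower bounds apply to all interactive randomized protocols.
\end{itemize}

We build on several known ideas. The clipping step for the maximum norm is due to Jin, Karmarkar, Sidford, and Wang~\cite{JKSW24}, who used it to reduce the sampling variance of value iteration. We remove bias with the randomized telescoping estimator of Rhee and Glynn~\cite{RG15}; see~\cite{BGP19} for its use with nonlinear functions. In~\cite{ZHL25}, such estimators are applied to the precision levels of a compressed gradient. We apply one to the update itself, at a level common to all nodes. A grid radius that follows the length of the last step also appears in~\cite{MM26}, for temporal-difference learning.

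\textbf{Notations.} Vectors are bold and sets are calligraphic. Superscripts on iterates and radii count iterations. We write $[t]_+=\max\{t,0\}$, and $\e_v$ is the unit vector with index $v$. A box is a product of closed intervals, which may be unbounded.

\section{Algorithm Model: Nonlinear Updates and Linear Convergence}

\subsection{The Class of Algorithms}

We use the model of~\cite{MSL20}, in which $N$ nodes run the iteration
\begin{equation}\label{eq:model}
 \bc_i^k=C_i(\x^k)\quad(i=1,\ldots,N),\qquad \x^{k+1}=A(\bc^k,\x^k).
\end{equation}
Here $\X$ is a subset of a finite-dimensional space with norm $\|\cdot\|$. The map $C_i:\X\to\R^d$ produces the message of node $i$, and $A:\R^{Nd}\times\X\to\X$ is the update. We set $C=(C_1,\ldots,C_N)$ and $T(\x)=A(C(\x),\x)$.

\begin{defin}[\cite{MSL20}]\label{def:linear}
Let $\sigma\in(0,1)$. The algorithm in Eq.~\eqref{eq:model} is \emph{$\sigma$-linear} if there are $\xs\in\X$ and $L_A,L_C>0$ such that, for all arguments,
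\begin{align*}
 \|T(\x)-\xs\|&\leq\sigma\|\x-\xs\|,\\
 \|A(\bc,\x)-A(\bc',\x)\|&\leq L_A\|\bc-\bc'\|_\infty,\\
 \|C(\x)-C(\x')\|_\infty&\leq L_C\|\x-\x'\|.
\end{align*}
\end{defin}

Our bounds use the same constant $K$ as~\cite{MSL20}:
\begin{equation}\label{eq:K}
 K=\max\{1,2\lambda/\sigma\},\qquad\text{where}\quad\lambda=L_AL_C .
\end{equation}

\begin{assumption}\label{ass:main}
The algorithm is $\sigma$-linear. The constants $\sigma,L_A,L_C$, a bound $D\geq\|\x^0-\xs\|$, and the initial message $\q^0=C(\x^0)$ are known in advance.
\end{assumption}

\subsection{Examples}\label{sec:examples}

\subsubsection{Learning and optimization}
Gradient descent, projected gradient descent, and dual decomposition over a graph are $\sigma$-linear for smooth strongly convex costs~\cite{MSL20}. In all three cases the norm comes from an inner product and $\X$ is closed and convex. For dual decomposition, $\X$ is a subspace.

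\subsubsection{Dynamic programming and games}
Let $\Psi:\R^{Nd}\to\R^{Nd}$ be a $\sigma$-contraction in $\|\cdot\|_\infty$, such as a Bellman operator or a contractive best-response map. Node $i$ stores the block $\x_i$ and sends it to the nodes that need it. This is Eq.~\eqref{eq:model} with $C_i(\x)=\x_i$ and the nonlinear update $A(\bc,\x)=\Psi(\bc)$. Here $\lambda=\sigma$ and $K=2$.

\section{Convergence with a Relative Loss}

The grid radius must cover the change in the message between two iterations. In~\cite{MSL20} this change is bounded by the distance to $\xs$, whereas the guaranteed progress is only $1-\sigma$ times that distance. We close this gap by controlling the steps. Section~\ref{sec:algs} describes two ways to do so, and Section~\ref{sec:main} gives their rates.

\subsection{Quantized Algorithms}\label{sec:algs}

At iteration $k$, senders and receivers know a center $\q^k$ and a radius $r^k$ such that
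\begin{equation}\label{eq:inv}
 \|\bc^k-\q^k\|_\infty\leq r^k,\qquad\text{where }\bc^k=C(\x^k).
\end{equation}
Bisect each side of this cube $\ell$ times, each time keeping a half that contains $\bc^k$. Let $Q^k_\ell$ be the center of the resulting cell. Then $\ell$ bits per dimension determine $Q_0^k,\ldots,Q_\ell^k$, and node $i$ computes its share of these bits from $\bc_i^k$ alone. Moreover,
\begin{equation}\label{eq:grid}
 \|Q^k_\ell-\bc^k\|_\infty\leq2^{-\ell}r^k,\qquad \|Q^k_\ell-Q^k_{\ell-1}\|_\infty\leq2^{-\ell}r^k .
\end{equation}

\subsubsection{Clipped updates}
A norm is \emph{polyhedral} if it is the maximum of finitely many linear functions. In such a norm, a long step can be replaced by a short one with the same guaranteed progress. For the maximum norm, this observation is from~\cite{JKSW24}.

\begin{lemma}\label{lem:clip}
Let the norm be polyhedral and let $\X$ be a polyhedron. There is $H\geq1$, depending only on the norm and on $\X$, with the following property. For all $\x,\y\in\X$ and $\delta>0$, there is a point $\z=\mathtt{clip}(\x,\y,\delta)\in\X$ such that
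\[
 \|\z-\x\|\leq H\delta\quad\text{and}\quad \|\z-\bu\|\leq\max\{\|\y-\bu\|,\|\x-\bu\|-\delta\}\ \text{ for all }\bu .
\]
For a weighted maximum norm $\|\x\|=\max_j|x_j|/v_j$ and a box $\X$, one can take $H=1$ and let $z_j$ be the median of $x_j-\delta v_j$, $y_j$, and $x_j+\delta v_j$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:clip}.\end{proof}

Given a target rate $\alpha\in(\sigma,1)$, the \emph{clipped algorithm} is
\begin{equation}\label{eq:alg1}
\begin{aligned}
 r^k&=2^b(\alpha-\sigma)\alpha^kD/L_A,\qquad \q^{k+1}=Q_b^k,\\
 \x^{k+1}&=\mathtt{clip}\big(\x^k,A(\q^{k+1},\x^k),(1-\alpha)\alpha^kD\big).
\end{aligned}
\end{equation}
It is deterministic and sends exactly $b$ bits per dimension in each iteration.

\subsubsection{Debiased updates}
In an inner-product norm, steps of relative length about $\sqrt{1-\sigma}$ may be needed. A quantization error proportional to such a step is affordable if it has zero mean, because then only its square matters. We therefore randomize the precision.

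Let $b\geq2$. Let $G^0,G^1,\ldots$ be independent, with $P[G^k=j]=2^{-j}$ for $j\geq1$. All nodes draw these numbers from shared randomness. At iteration $k$ they send $\ell=b-2+G^k$ bits per dimension, which is $b$ on average. Starting from $r^0=0$, the \emph{debiased algorithm} with relaxation $\eta\in(0,1)$ is
\begin{equation}\label{eq:alg2}
\begin{aligned}
 \y^k&=A(Q^k_{b-2},\x^k)+2^{G^k}\big[A(Q^k_\ell,\x^k)-A(Q^k_{\ell-1},\x^k)\big],\\
 \x^{k+1}&=\Pi_\X\big(\x^k+\eta(\y^k-\x^k)\big),\\
 \q^{k+1}&=Q^k_\ell,\qquad r^{k+1}=2^{1-b}r^k+L_C\|\x^{k+1}-\x^k\|,
\end{aligned}
\end{equation}
where $\Pi_\X$ is the projection onto $\X$. If $\X$ is an affine subspace, then $\y^k\in\X$ and the projection has no effect. Each iteration evaluates $C$ once and $A$ at most three times. Since $\ell\geq b-1$, the update of $r^k$ preserves Eq.~\eqref{eq:inv}.

\begin{lemma}\label{lem:debias}
Let $\bxi^k=\y^k-T(\x^k)$, and let $\E_k$ denote expectation given $G^0,\ldots,G^{k-1}$. Then $\E_k\bxi^k=\vec0$ and $\|\bxi^k\|\leq2^{3-b}L_Ar^k$. In an inner-product norm, $\E_k\|\bxi^k\|^2\leq(2^{2-b}L_Ar^k)^2$.
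\end{lemma}
\begin{proof}See Appendix~\ref{app:hilbert}.\end{proof}

\subsection{Main Result: A Loss Proportional to $1-\sigma$}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[a)]
\item Let the norm be polyhedral, let $\X$ be a polyhedron, and take $H$ from Lemma~\ref{lem:clip}; thus $H=1$ for a weighted maximum norm on a box. If $2^b>HK$, then the clipped algorithm with
\begin{equation}\label{eq:rate1}
 \alpha=\sigma+(1-\sigma)\frac{HK}{2^b}
\end{equation}
satisfies $\|\x^k-\xs\|\leq\alpha^kD$ for all $k$. More generally, this bound holds for every $\alpha\in(\sigma,1)$ such that
\begin{equation}\label{eq:cond}
 (2^b\alpha-1)(\alpha-\sigma)\geq H\lambda(1-\alpha),
\end{equation}
and such an $\alpha$ exists for every $b\geq1$.
\item Let the norm come from an inner product, and let $\X$ be closed and convex. For every $b\geq2$, the debiased algorithm with $\eta=4^b/(4^b+16K^2)$ satisfies $\E\|\x^k-\xs\|^2\leq\alpha(b)^{2k}\|\x^0-\xs\|^2$ for all $k$, where
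\begin{equation}\label{eq:rate2}
 \alpha(b)^2=\sigma^2+(1-\sigma^2)\frac{16K^2}{4^b+16K^2}.
\end{equation}
With probability at least $1-e^{-k/6}$, the first $k$ iterations use at most $(b+1)k$ bits per dimension.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:clip} for part a) and Appendix~\ref{app:hilbert} for part b).\end{proof}

Eq.~\eqref{eq:old} guarantees convergence only if $2^b>1+K/(1-\sigma)$. Theorem~\ref{thm:main} has no such threshold. In Eqs.~\eqref{eq:rate1} and~\eqref{eq:rate2}, the fraction of the progress that is lost to quantization does not grow as $\sigma\to1$. The debiased algorithm also needs less prior information: it does not use $D$, and it uses $\sigma$ only through $K$.

\begin{corollary}\label{cor:bits}
Consider a weighted maximum norm on a box, or the setting of Theorem~\ref{thm:main}-b). Let $b=\lceil\log_2(4K)\rceil$ and $0<\epsilon\leq D/2$. Then the error, or the root-mean-square error in the second case, is at most $\epsilon$ after $\lceil4\ln(D/\epsilon)/(1-\sigma)\rceil$ iterations. The expected communication is
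\[
 O\left(\frac{d\log(2K)}{1-\sigma}\log\frac D\epsilon\right)\ \frac{\text{bits}}{\text{node}} .
\]
\end{corollary}
\begin{proof}
In both cases $\alpha^2\leq1-(1-\sigma)/2\leq e^{-(1-\sigma)/2}$.
\end{proof}

The corresponding bound from Eq.~\eqref{eq:old} has $\log(2K/(1-\sigma))$ in place of $\log(2K)$. For a concrete comparison, take the second example of Section~\ref{sec:examples}, where $H=1$ and $\lambda=\sigma$. Eq.~\eqref{eq:cond} holds with $b=1$ and $\alpha=(1+\sigma)/2$. Thus one bit per dimension retains half of the progress per iteration, for every $\sigma$. At $\sigma=0.999$, Eq.~\eqref{eq:old} needs $11$ bits to guarantee any convergence.

\subsection{Communication Graphs and Fixed Packet Sizes}

In a weighted maximum norm, clipping acts on each coordinate separately and the radii are fixed in advance. Hence Eq.~\eqref{eq:alg1} runs over the same communication graph as the original algorithm. The debiased algorithm uses the global step length $\|\x^{k+1}-\x^k\|$, which is available when a master broadcasts the iterates. Its packets also vary in size. Either feature can be removed.

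\begin{prop}\label{prop:variants}
Consider the setting of Theorem~\ref{thm:main}-b).
\begin{enumerate}[a)]
\item Let $\X$ be an affine subspace and let $b\geq3$. There is a variant that uses only the links of the original algorithm and satisfies $\E\|\x^k-\xs\|^2\leq2\,[\alpha(b-1)]^{2k}D^2$. On average, its packets have $bd$ payload bits and at most $1+2\log_2(b+1)$ header bits.
\item Let $2^b\geq2K$. There is a variant in which every packet has exactly $bd$ bits. If $\x(t)$ is its latest iterate after $t$ packets per node, then almost surely
\[
 \limsup_{t\to\infty}\|\x(t)-\xs\|^{2/t}\leq\sigma^2+(1-\sigma^2)\frac{3K}{2^b}.
\]
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:variants}.\end{proof}

\subsection{General Norms and Comparison to~\cite{MSL20}}

The debiased algorithm can be analyzed in any norm. Let $p\in[1,2]$, $s\in[2,\infty]$, $S\geq1$, and $U\geq2$ be such that
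\begin{align}
 \E\|\bv+\bxi\|^p&\leq\|\bv\|^p+S^p\,\E\|\bxi\|^p&&\text{for all $\bv$ and all bounded zero-mean $\bxi$},\label{eq:smooth}\\
 \|(\bu+\bv)/2\|&\leq1-(\|\bu-\bv\|/U)^s&&\text{whenever }\|\bu\|,\|\bv\|\leq1 .\label{eq:convex}
\end{align}
For $s=\infty$, Eq.~\eqref{eq:convex} is not required.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:main} and Eqs.~\eqref{eq:smooth}--\eqref{eq:convex} hold, and let $\X$ be an affine subspace. Put $\theta=1/p-1/s$ and suppose that
\[
 \omega:=\left(\frac{64\,SUK}{2^b(1-\sigma)^\theta}\right)^p\leq1 .
\]
Then the debiased algorithm with $\eta=1-\omega/4$ satisfies
\[
 \E\|\x^k-\xs\|^p\leq\big[\sigma^p+(1-\sigma^p)\omega\big]^k\|\x^0-\xs\|^p\quad\text{for all }k.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

Hence $\log_2(SUK)+\theta\log_2(1/(1-\sigma))+O(1)$ bits preserve the iteration complexity. Every norm admits $p=S=1$, $s=\infty$, and $U=2$. This gives $\theta=1$ and the rate $\sigma+128K/2^b$, which has the order of Eq.~\eqref{eq:old}. The $\ell_t$ norm with $1<t<\infty$ admits $p=\min\{t,2\}$ and $s=\max\{t,2\}$, with $S$ and $U$ depending only on $t$~\cite{Xu91}. For these norms $\theta=|1/t-1/2|<1/2$.

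\section{Communication Complexity}

We now ask whether a different protocol could use fewer bits in total. Call $\X$, $A$, $\x^0$, $\q^0$, and the constants in Assumption~\ref{ass:main} the \emph{public data}. The map $C$ is the private input of the nodes. A \emph{protocol} may be interactive and randomized, and may use unlimited computation. We require only that its output is determined by the public data, the random coins, and the string of all transmitted bits. The algorithms above and the algorithm of~\cite{MSL20} are protocols in this sense.

Consider one of two classes: weighted maximum norms on boxes, or inner-product norms on closed convex sets. The dimension of $\X$ is unrestricted. Let $B^\star$ be the least $B$ with the following property. For all public data in the class with $L_AL_C\leq\lambda$, there is a protocol that sends at most $B$ bits in total and, for every $C$ consistent with Assumption~\ref{ass:main}, outputs a point within $\epsilon$ of $\xs$ with probability at least $1/2$. By scaling, $B^\star$ depends on $D$ and $\epsilon$ only through $D/\epsilon$. Let
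\[
 k^\star=\frac{\ln(D/\epsilon)}{\ln(1/\sigma)}
\]
be the iteration count guaranteed by the unquantized algorithm.

\begin{theorem}\label{thm:lower}
Let $\sigma\to1$, $\lambda\to\infty$, $D/\epsilon\to\infty$, and $Nd/k^\star\to\infty$, at arbitrary relative speeds. For each of the two classes,
\begin{equation}\label{eq:Bstar}
 B^\star=(1+o(1))\,Nd\,k^\star\log_2\lambda ,
\end{equation}
and the algorithms of Theorem~\ref{thm:main} attain this value. For maximum norms there is also a non-asymptotic bound. For all $\sigma\in(0,1)$, $k^\star>2$, and integers $1\leq n\leq\lambda/10$,
\begin{equation}\label{eq:nonasym}
 B^\star\geq n\left\lfloor\frac{Nd-1}{n+2}\right\rfloor(k^\star-2)\log_2\left\lfloor\frac{\lambda}{5n}\right\rfloor-2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Each iteration of the unquantized algorithm therefore costs $\log_2\lambda$ bits per dimension, to leading order. A guarantee based on Eq.~\eqref{eq:old} needs at least $Nd\,k^\star\log_2(\lambda/(1-\sigma))$ bits, which can exceed $B^\star$ by an arbitrarily large factor.

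As in the lower bounds for optimization in~\cite{TL87,AK21}, we count well-separated solutions. Those bounds do not contain the factor $1/(1-\sigma)$. We obtain it by constructing a single update $A$ with very many possible fixed points. These instances have $\dim\X$ much larger than $Nd$, so Theorem~\ref{thm:lower} does not rule out savings for particular algorithms or for small state spaces.

\section{Conclusions}

We showed that the bit rate needed to maintain linear convergence does not have to grow as the contraction factor approaches one. This holds for arbitrary Lipschitz updates in polyhedral and inner-product norms. For maximum norms and inner-product norms, the resulting total communication is asymptotically optimal. We have not determined whether the exponent $\theta$ in Theorem~\ref{thm:general} is necessary for dimension-free bounds in other norms. We also do not know whether a deterministic scheme can match Theorem~\ref{thm:main}-b) for nonlinear updates.

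\appendices

\section{Proof of Lemma~\ref{lem:clip} and Theorem~\ref{thm:main}-a)}\label{app:clip}

\textbf{Lemma~\ref{lem:clip}:} Write $\|\x\|=\max_if_i(\x)$ with linear $f_i$, and consider the linear system in $\z$
\begin{equation}\label{eq:system}
 \z\in\X,\qquad f_i(\z)\leq\max\{f_i(\y),f_i(\x)-\delta\}\quad\text{for all }i .
\end{equation}
Subtracting $f_i(\bu)$ and maximizing over $i$ shows that every solution satisfies the second inequality of the lemma. The point $\y$ is a solution, and $\x$ violates each inequality by at most $\delta$. Hoffman's theorem~\cite{Hof52} states that the distance from a point to the solution set of a feasible linear system is at most a constant times the largest violation, where the constant depends only on the coefficient matrix and the norm. This gives $H$. For a weighted maximum norm on a box, the median satisfies Eq.~\eqref{eq:system} and lies within $\delta$ of $\x$.

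\textbf{Theorem~\ref{thm:main}-a):} Suppose that Eq.~\eqref{eq:cond} holds. We prove Eq.~\eqref{eq:inv} and $\|\x^k-\xs\|\leq\alpha^kD$ together by induction. Both hold at $k=0$. If they hold at $k$, then Eq.~\eqref{eq:grid} gives
\[
 \|A(\q^{k+1},\x^k)-\xs\|\leq L_A2^{-b}r^k+\sigma\alpha^kD=\alpha^{k+1}D .
\]
Also $\|\x^k-\xs\|-(1-\alpha)\alpha^kD\leq\alpha^{k+1}D$. Lemma~\ref{lem:clip} with $\bu=\xs$ now yields $\|\x^{k+1}-\xs\|\leq\alpha^{k+1}D$. By the same lemma and Eq.~\eqref{eq:cond},
\[
 \|\bc^{k+1}-\q^{k+1}\|_\infty\leq L_C\|\x^{k+1}-\x^k\|+2^{-b}r^k
 \leq\big[H\lambda(1-\alpha)+\alpha-\sigma\big]\frac{\alpha^kD}{L_A}\leq r^{k+1}.
\]
This completes the induction.

Next let $\tau=HK/2^b$ and $\alpha=\tau+\sigma(1-\tau)$, as in Eq.~\eqref{eq:rate1}. After division by $1-\sigma$, Eq.~\eqref{eq:cond} becomes
\[
 HK\tau+HK\sigma(1-\tau)\geq\tau+H\lambda(1-\tau).
\]
This holds because $HK\geq1$ and $K\sigma\geq\lambda$. Finally, for any $b\geq1$, Eq.~\eqref{eq:cond} is strict at $\alpha=1$, so it holds for some $\alpha\in(\sigma,1)$.

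\section{Proof of Lemma~\ref{lem:debias} and Theorem~\ref{thm:main}-b)}\label{app:hilbert}

\textbf{Lemma~\ref{lem:debias}:} For $j\geq1$, let $\boldsymbol\Delta_j=A(Q^k_{b-2+j},\x^k)-A(Q^k_{b-3+j},\x^k)$. By Eq.~\eqref{eq:grid}, the random vector $\z=2^{G^k}\boldsymbol\Delta_{G^k}$ satisfies $\|\z\|\leq2^{2-b}L_Ar^k$. Since $Q_\ell^k\to\bc^k$ as $\ell\to\infty$,
\[
 \E_k\z=\sum_{j\geq1}\boldsymbol\Delta_j=T(\x^k)-A(Q^k_{b-2},\x^k).
\]
Hence $\bxi^k=\z-\E_k\z$, which gives the first two claims. In an inner-product norm, $\E_k\|\z-\E_k\z\|^2\leq\E_k\|\z\|^2$, which gives the third.

We state the main estimate in a form that also covers Proposition~\ref{prop:variants}.

\begin{lemma}\label{lem:lyap}
In the setting of Theorem~\ref{thm:main}-b), let $\omega>0$, $\eta=1/(1+\omega)$, $\x\in\X$, and $r\geq0$. Let $\x^+=\Pi_\X(\x+\eta(T(\x)+\bxi-\x))$. Suppose that
\[
 \E\bxi=\vec0,\qquad\E\|\bxi\|^2\leq\nu r^2,\qquad0\leq r^+\leq\mu r+L_C\|\x^+-\x\|,
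\]
where the constants $\mu$ and $\nu$ satisfy
\begin{equation}\label{eq:lyapcond}
 2L_C^2\nu/\omega\leq\sigma^2\qquad\text{and}\qquad2\mu^2(1+\omega)\leq\omega .
\end{equation}
Put $\kappa=\omega/(2L_C^2)$ and $V(\x,r)=\|\x-\xs\|^2+\kappa r^2$. Then
\[
 \E V(\x^+,r^+)\leq\frac{\sigma^2+\omega}{1+\omega}\,V(\x,r).
\]
\end{lemma}
\begin{proof}
Let $\g=T(\x)-\x$. In an inner-product norm,
\[
 \|\x+\eta\g-\xs\|^2=(1-\eta)\|\x-\xs\|^2+\eta\|T(\x)-\xs\|^2-\eta(1-\eta)\|\g\|^2 .
\]
The projection is nonexpansive and fixes $\x$ and $\xs$. Using $1-\eta=\omega\eta$ and $\E\bxi=\vec0$, we get
\begin{align*}
 \E\|\x^+-\xs\|^2&\leq\eta(\sigma^2+\omega)\|\x-\xs\|^2-\omega\eta^2\|\g\|^2+\eta^2\nu r^2,\\
 \kappa\,\E(r^+)^2&\leq2\kappa\mu^2r^2+\omega\eta^2\big(\|\g\|^2+\nu r^2\big).
\end{align*}
When we add these inequalities, the terms in $\|\g\|^2$ cancel. The coefficient of $r^2$ is
\[
 \eta\nu+2\kappa\mu^2=\kappa\eta\big[2L_C^2\nu/\omega+2\mu^2(1+\omega)\big]\leq\kappa\eta(\sigma^2+\omega).\qedhere
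\]
\end{proof}

\textbf{Theorem~\ref{thm:main}-b):} By Lemma~\ref{lem:debias}, we can apply Lemma~\ref{lem:lyap} conditionally at each iteration, with
\begin{equation}\label{eq:params}
 \nu=16L_A^2/4^b,\qquad\mu=2^{1-b},\qquad\omega=16K^2/4^b .
\end{equation}
Indeed, $2L_C^2\nu/\omega=2\lambda^2/K^2\leq\sigma^2$ and $2\mu^2=8/4^b\leq\min\{\omega,1\}/2$, so Eq.~\eqref{eq:lyapcond} holds. The rate follows because $(\sigma^2+\omega)/(1+\omega)=\alpha(b)^2$ and $r^0=0$.

The first $k$ iterations use more than $(b+1)k$ bits per dimension only if $G^0+\cdots+G^{k-1}>3k$. This has the same probability as seeing fewer than $k$ heads in $3k$ fair coin tosses. By Hoeffding's inequality, that probability is at most $e^{-k/6}$.

\section{Proof of Proposition~\ref{prop:variants}}\label{app:variants}

\textbf{Part a):} Let node $i$ bisect its own cube, of radius $r_i^k$. It sets $r_i^{k+1}=2^{j+1-b}r_i^k$, where $j=j_i^k$ is the least nonnegative integer for which $r_i^{k+1}\geq\|\bc_i^{k+1}-\q_i^{k+1}\|_\infty$. It announces $j$ in its next header with the Elias code~\cite{Eli75}, which takes at most $1+2\log_2(j+1)$ bits. No projection is needed, so each node computes its block of $\x^{k+1}$ from the packets of the same nodes as in the original algorithm.

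By minimality of $j$, we have $r_i^{k+1}\leq2(2^{1-b}r_i^k+L_C\|\x^{k+1}-\x^k\|)$. Put $\tilde r^k=\frac12\max_ir_i^k$. Then
\[
 \tilde r^{k+1}\leq2^{2-b}\tilde r^k+L_C\|\x^{k+1}-\x^k\|,
\]
and the proof of Lemma~\ref{lem:debias} gives $\E_k\bxi^k=\vec0$ and $\E_k\|\bxi^k\|^2\leq(2^{3-b}L_A\tilde r^k)^2$. Thus Lemma~\ref{lem:lyap} applies to $\tilde r^k$, with $b-1$ in place of $b$ in Eq.~\eqref{eq:params} and in $\eta$. Choosing $r_i^0=2D/\sqrt\kappa$ for all $i$ gives $V(\x^0,\tilde r^0)\leq2D^2$, and the error bound follows.

The same estimate gives $\E(r_i^k/r_i^0)^2\leq2$. By Jensen's inequality,
\[
 \E\sum_{t<k}j_i^t=k(b-1)+\E\log_2(r_i^k/r_i^0)\leq kb .
\]
A second use of Jensen's inequality bounds the average header length by $1+2\log_2(b+1)$.

\textbf{Part b):} Let $M=2^b$ and $\pi=K/M\leq1/2$. At each iteration draw a shared $G\geq0$ with $P[G=j]=\pi_j:=(1-\pi)\pi^j$. Send $Q^k_{b(G+1)}$ in $G+1$ packets, and use it as the next center. Set
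\[
 \y^k=A(Q_b^k,\x^k)+\frac{\mathbf 1\{G\geq1\}}{\pi_G}\big[A(Q^k_{b(G+1)},\x^k)-A(Q^k_{bG},\x^k)\big].
\]
Update $\x^k$ as in Eq.~\eqref{eq:alg2} with $\eta=1/(1+2\pi)$, and put $r^{k+1}=r^k/M+L_C\|\x^{k+1}-\x^k\|$.

As before, $\y^k$ is unbiased. The cells are nested, so $\|Q^k_{b(j+1)}-Q^k_{bj}\|_\infty\leq M^{-j}r^k$. The variance of $\y^k$ is therefore at most
\[
 (L_Ar^k)^2\sum_{j\geq1}\frac{M^{-2j}}{\pi_j}\leq\frac{4(L_Ar^k)^2}{KM}.
\]
Take $\nu=4L_A^2/(KM)$, $\mu=1/M$, and $\omega=2\pi\leq1$. Then $2L_C^2\nu/\omega=4\lambda^2/K^2\leq\sigma^2$ and $2\mu^2(1+\omega)\leq4/M^2\leq\omega$. Lemma~\ref{lem:lyap} gives $\E\|\x^k-\xs\|^2\leq\beta^kD^2$, where $\beta=1-(1-\sigma^2)/(1+2\pi)$.

By Markov's inequality and the Borel--Cantelli lemma, $\limsup_k\|\x^k-\xs\|^{2/k}\leq\beta$ almost surely. By the strong law of large numbers, $t$ packets complete $(1-\pi+o(1))t$ iterations. It remains to note that
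\[
 \beta^{1-\pi}\leq1-(1-\pi)(1-\beta)\leq\sigma^2+3\pi(1-\sigma^2).
\]

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Put $\gamma=1-\sigma$, $\tau=1-\eta=\omega/4$, $\chi=\gamma^{p\theta}/U^p\leq1/2$, and $\beta=\sigma^p+(1-\sigma^p)\omega$. We first show that, for $\x\in\X$ and $\g=T(\x)-\x$,
\begin{equation}\label{eq:damp}
 \|\x+\eta\g-\xs\|^p\leq\beta\|\x-\xs\|^p-\tau\chi\|\g\|^p .
\end{equation}
This is clear if $\x=\xs$. Otherwise, normalize so that $\bu=\x-\xs$ has norm one. Then $\bv=(T(\x)-\xs)/\sigma$ has norm at most one. Let $t=\|\bu-\bv\|$ and $\delta=1-\|(\bu+\bv)/2\|\geq0$. The vector
\[
 \x+\eta\g-\xs=2\tau\sigma\,\frac{\bu+\bv}2+\tau(1-\sigma)\bu+(\eta-\tau)\sigma\bv
\]
has norm at most $z_0-2\tau\sigma\delta$, where $z_0=\tau+\eta\sigma\geq\sigma$. Therefore
\begin{equation}\label{eq:damp2}
 \|\x+\eta\g-\xs\|^p\leq(z_0-2\tau\sigma\delta)z_0^{p-1}\leq\tau+\eta\sigma^p-2\tau\sigma^p\delta .
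\end{equation}
We claim that $\delta\geq\chi t^p-\gamma$. For finite $s$, this follows from Eq.~\eqref{eq:convex} and the inequality $z^s\geq z^p-1$ at $z=t/(U\gamma^{1/s})$. For $s=\infty$, it holds because $\chi t^p\leq\gamma$. Also $\|\g\|^p\leq(\sigma t+\gamma)^p\leq2\sigma^pt^p+2\gamma^p$. Together these give $2\sigma^p\delta\geq\chi\|\g\|^p-3\gamma$. Substituting in Eq.~\eqref{eq:damp2} and using $\gamma\leq1-\sigma^p$ proves Eq.~\eqref{eq:damp}.

Now take $\g=T(\x^k)-\x^k$. By Lemma~\ref{lem:debias} and $2+8\lambda\leq6K$, we have $r^{k+1}\leq L_C\|\g\|+6K2^{-b}r^k$. Combining this with Eqs.~\eqref{eq:smooth} and~\eqref{eq:damp} gives
\begin{align*}
 \E_k\|\x^{k+1}-\xs\|^p&\leq\beta\|\x^k-\xs\|^p-\tau\chi\|\g\|^p+(8SL_A2^{-b}r^k)^p,\\
 (r^{k+1})^p&\leq2L_C^p\|\g\|^p+2(6K2^{-b}r^k)^p .
\end{align*}
Let $V^k=\|\x^k-\xs\|^p+\kappa(r^k)^p$ with $\kappa=\tau\chi/(2L_C^p)$. The terms in $\|\g\|^p$ cancel in the resulting bound on $\E_kV^{k+1}$. Since $\tau\chi=(64SK2^{-b})^p/4$, the coefficient of $\kappa(r^k)^p$ in that bound is
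\[
 8\left(\frac{\lambda}{8K}\right)^p+2(6K2^{-b})^p\leq\frac{\sigma^p}2+\frac\omega2\leq\beta .
\]
Thus $\E_kV^{k+1}\leq\beta V^k$, and the theorem follows from $r^0=0$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Upper Bound}

We may enlarge $L_A$ so that $L_AL_C=\lambda$. Take $b=\lceil\log_2(K\ln K)\rceil=(1+o(1))\log_2\lambda$. In both parts of Theorem~\ref{thm:main} we then have $1-\alpha=(1-o(1))(1-\sigma)$. Hence $\alpha^kD\leq\epsilon/2$ for some $k=(1+o(1))k^\star$. This settles the case of maximum norms. For inner-product norms, stop the algorithm if it would exceed $(b+1)k$ bits per dimension. The probability of failure is at most $1/4+e^{-k/6}$, which is eventually below $1/2$.

\subsection{Counting Argument}

Suppose that $F$ inputs share the same public data, and that every ball of radius $\epsilon$ contains the fixed points of at most $F_0$ of them. Once its coins are fixed, a protocol with at most $B$ bits has fewer than $2^{B+1}$ outputs. It therefore succeeds on at most $2^{B+1}F_0$ of the inputs. Averaging over the coins gives
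\begin{equation}\label{eq:count}
 B^\star\geq\log_2(F/F_0)-2 .
\end{equation}
In both constructions below, the inputs are indexed by words $w$ of length $J$ over the alphabet $\W=\{1,\ldots,M\}^m$. The message coordinates are divided among the nodes in any way, and unused coordinates are zero.

\subsection{Maximum Norm}

Let $\rho=\sigma^{1/n}$, $M=\lfloor\lambda/(5n)\rfloor$, and $m=\lfloor(Nd-1)/(n+2)\rfloor$. We may assume $m\geq1$. Scale so that $D=\rho^{-n-1}$; then $\epsilon=\rho^{nk^\star-n-1}<1$. Let $J$ be the largest integer with $\rho^{J-1}>\epsilon$. Then $J\geq n(k^\star-2)$.

\textbf{Fixed points.} Write $w=(w_0,\ldots,w_{J-1})$. Let $h(w,u)=\rho^j$ if the words $w$ and $u$ first differ at position $j$, and let $h(w,w)=0$. This is an ultrametric. Let $\X$ be the space of all real vectors indexed by words, with the norm $\|\cdot\|_\infty$. For $t\geq0$, define $P_w(t)\in\X$ by
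\[
 P_w(t)_u=2\max\{t,h(w,u)\}-t .
\]
The map $P_w$ is $1$-Lipschitz. If $h(w,u)\neq h(w',u)$, then both numbers are at most $h(w,w')$. Hence
\begin{equation}\label{eq:tree}
 \|P_w(t)-P_{w'}(t)\|_\infty\leq2[h(w,w')-t]_+ .
\end{equation}
Put $\xs_w=P_w(0)$ and $T_w(\x)=P_w(\sigma\|\x-\xs_w\|_\infty)$. Then $\|T_w(\x)-\xs_w\|_\infty\leq\sigma\|\x-\xs_w\|_\infty$. The coordinate $u=w$ shows that $\|\xs_w-\xs_{w'}\|_\infty\geq2h(w,w')>2\epsilon$ for $w\neq w'$.

\textbf{Messages.} For $0\leq j<J$, let
\[
 \phi_j(R)=\big[\min\{R-\rho^{j+1},\ \rho^{j-n-1}-R\}\big]_+ .
\]
Let $\Phi_w(R)$ consist of $n+2$ vectors in $\R^m$, one for each residue class modulo $n+2$. The vector of a class is $\sum_j\phi_j(R)w_j/M$, where $j$ runs over that class. Within a class, the functions $\phi_j$ are positive on disjoint intervals, so $\Phi_w$ is $1$-Lipschitz. Define
\[
 C_w(\x)=(R,\Phi_w(R)),\qquad R=\|\x-\xs_w\|_\infty .
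\]
This map has $L_C=1$ and uses at most $Nd$ coordinates. At $\x^0=(D,\ldots,D)$ we have $R=D$ and $\Phi_w(R)=\vec0$ for every $w$. Thus all inputs share the same $\q^0$.

\textbf{Update.} Fix $\x$ and $w\neq w'$. Let $R$ and $R'$ be the distances from $\x$ to $\xs_w$ and $\xs_{w'}$, labeled so that $R\geq R'$. Put $h=h(w,w')=\rho^j$ and $\Delta=\|C_w(\x)-C_{w'}(\x)\|_\infty$. Then $R-R'\leq\Delta$ and $2h\leq R+R'\leq2R$. By Eq.~\eqref{eq:tree},
\[
 \|T_w(\x)-T_{w'}(\x)\|_\infty\leq2[h-\sigma R]_++\Delta .
\]
Suppose that $h>\sigma R$. Then $\rho^j\leq R<\rho^{j-n}$, and so
\[
 \phi_j(R)\geq(1-\rho)h\geq(1-\sigma)h/n\geq(h-\sigma R)/n .
\]
Since $w_j\neq w_j'$, we also have
\[
 \phi_j(R)/M\leq\|\Phi_w(R)-\Phi_{w'}(R)\|_\infty\leq\Delta+R-R'\leq2\Delta .
\]
In all cases, therefore, $\|T_w(\x)-T_{w'}(\x)\|_\infty\leq(4nM+1)\Delta\leq\lambda\Delta$. It follows that McShane's extension formula~\cite{McS34},
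\[
 A(\bc,\x)_u=\min_w\big\{T_w(\x)_u+\lambda\|\bc-C_w(\x)\|_\infty\big\},
\]
defines a single update with $L_A=\lambda$ and $A(C_w(\x),\x)=T_w(\x)$ for all $w$.

Eq.~\eqref{eq:count} with $F=M^{mJ}$ and $F_0=1$ now proves Eq.~\eqref{eq:nonasym}. To get the lower bound in Eq.~\eqref{eq:Bstar}, take the limit for fixed $n$ and then let $n\to\infty$.

\subsection{Euclidean Norm}

Fix $\zeta\in(0,1/8]$ and let $\sigma$ be so close to one that $1-\sigma^2\leq\zeta^4/3$. Define $\rho\in(0,1)$ by
\begin{equation}\label{eq:rho}
 (1-4\zeta)^5(\rho^{-2}-1)=1-\sigma^2 .
\end{equation}
Put $a_j=\rho^j$ and $R_j=(\sum_{l=j+1}^\infty a_l^2)^{1/2}$, so that $a_j^2=(\rho^{-2}-1)R_j^2$. Scale so that $D=R_0$. Let $J=\lfloor\ln(D/\epsilon)/\ln(1/\rho)\rfloor$ and $m=Nd-3J$. We choose $M$ at the end.

We use the following fact several times. If at most one member of a family of $L$-Lipschitz maps is nonzero at each point, then the sum of the family is $2L$-Lipschitz.

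\textbf{Fixed points.} Let $\X$ consist of all $\x=(a_1\p_1,\ldots,a_J\p_J)$, where each $\p_j\in\R^\W$ is nonnegative and has coordinate sum at most one. For a word $w=(w_1,\ldots,w_J)$, let
\[
 \xs=(a_1\e_{w_1},\ldots,a_J\e_{w_J}).
\]
We use all words that begin with one fixed letter, and we take $\x^0=\vec0$. Then $\|\x^0-\xs\|\leq D$. We write $t_j=\p_j(w_j)$, and $\x_{>j}$ denotes the blocks of $\x$ after block $j$.

\textbf{Messages.} Order the alphabet and define
\begin{align*}
 \Gamma(\p,v)&=\sum_{u<v}[\p(u)-\zeta]_++\tfrac12[\p(v)-\zeta]_+,\\
 \phi_j&=a_j\big[\min\{\zeta,\ 3\zeta-t_j,\ t_1-3\zeta,\ldots,t_{j-1}-3\zeta\}\big]_+ .
\end{align*}
The message $C_w(\x)$ consists of the following $3J+m$ numbers:
\begin{align*}
 f_j&=a_j\Gamma(\p_j,w_j)\quad(1\leq j\leq J),\\
 \z&=\textstyle\sum_{j=1}^J\phi_j\,(\e_j,w_j/M)\in\R^{J+m},\\
 g_j&=\|\x_{>j}-\xs_{>j}\|\quad(0\leq j<J).
\end{align*}
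The number $f_j$ will identify $w_j$ if block $j$ already gives it some weight. The vector $\z$ will reveal the first letter that has little weight. The numbers $g_j$ will detect a tail that is worse than zero.

At most $2/\zeta$ coordinates exceed $\zeta$ in one of two given vectors $\p,\p'$. By the Cauchy--Schwarz inequality, $f_j$ is $\sqrt{2/\zeta}$-Lipschitz in $\x$. Each $\phi_j$ is $1$-Lipschitz because $a_j\leq a_i$ for $i\leq j$, and at most one $\phi_j$ is nonzero. Each $g_j$ is $1$-Lipschitz. Hence we can take $L_C=\sqrt{2/\zeta}$. The message at $\x^0$ depends only on $w_1$, so all inputs share the same $\q^0$.

The update will be $A=(1-\zeta)A'+\zeta A''$. We define $A'$ and $A''$ for arbitrary values of $(f_j)$, $\z$, and $(g_j)$, without reference to $w$. Note that Definition~\ref{def:linear} does not require $A$ to be continuous in $\x$.

\textbf{The map $A'$.} Let $d_j=\min_v\|\p_j-\e_v\|\leq\sqrt2$. Let $\bar\jmath$ be the first $j$ with $d_1^2+\cdots+d_j^2\geq1$, or $J$ if there is none. Then $\sum_{j\leq\bar\jmath}d_j^2\leq3$. Call a letter $v$ \emph{heavy} in block $j$ if $\p_j(v)\geq2\zeta$. A heavy letter satisfies
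\begin{equation}\label{eq:heavy}
 |\Gamma(\p_j,v)-\Gamma(\p_j,u)|\geq\zeta/2\ \text{ for all }u\neq v,\qquad\|\p_j-\e_v\|\leq d_j/\zeta .
\end{equation}
The first inequality follows from the definition of $\Gamma$. The second is clear if $v$ attains the minimum in $d_j$, and otherwise it follows from $d_j\geq\p_j(v)\geq2\zeta$.

The map $A'$ starts from $\x$ and performs two steps in order.
\begin{enumerate}[1)]
\item For each $j\leq\bar\jmath$ and each $v$ heavy in block $j$, it moves block $j$ toward $a_j\e_v$ by the fraction
\[
 \big[1-(4/\zeta)\,|f_j/a_j-\Gamma(\p_j,v)|\big]_+ .
\]
\item For each $j\leq J$ and each $v\in\W$, it moves block $j$ toward $a_j\e_v$ by the fraction
\[
 \big[1-4M\,\|\z/(\zeta a_j)-(\e_j,v/M)\|_\infty\big]_+ .
\]
\end{enumerate}
In step 1, at most one fraction per block is positive, by Eq.~\eqref{eq:heavy}. In step 2, the fraction of $(j,v)$ is positive on the open ball with center $\zeta a_j(\e_j,v/M)$ and radius $\zeta a_j/(4M)$. Two centers with the same $j$ are at least $\zeta a_j/M$ apart, and two centers with indices $j<j'$ are at least $\zeta a_j$ apart. So these balls are disjoint. Thus $A'$ is well defined and takes values in $\X$.

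As a function of the message, block $j$ after step 1 is $(8d_j/\zeta^2)$-Lipschitz, by Eq.~\eqref{eq:heavy}. The whole output of step 1 is therefore $(14/\zeta^2)$-Lipschitz. Step 2 is nonexpansive in that output and $(12M/\zeta)$-Lipschitz in $\z$. Hence $A'$ is Lipschitz in the message with constant
\[
 L_A=12M/\zeta+14/\zeta^2 .
\]

Now let the message be $C_w(\x)$. By Eq.~\eqref{eq:heavy}, step 1 sets a block $j\leq\bar\jmath$ to its target $a_j\e_{w_j}$ if $t_j\geq2\zeta$, and otherwise leaves it unchanged. In step 2, suppose that the fraction of $(j,v)$ is positive. Coordinate $j$ of $\z$ then gives $|\phi_j/(\zeta a_j)-1|<1/(4M)$. So $\z$ lies in the ball of $(j,w_j)$, and $v=w_j$. Thus every block moves only toward its target.

Let $i$ be the first index such that $t_i<4\zeta$ or $i=\bar\jmath$. Step 1 sets all blocks before $i$ to their targets. It does the same for block $i$ if $t_i\geq2\zeta$. If $t_i<2\zeta$, then $\phi_i=\zeta a_i$, and step 2 sets block $i$ to its target. With $R=g_0=\|\x-\xs\|$ and $g_J=0$, we conclude that
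\begin{equation}\label{eq:A1}
 \|A'(C_w(\x),\x)-\xs\|\leq g_i,\qquad\text{and}\qquad R^2-g_i^2\geq(1-4\zeta)^2a_i^2\ \text{ if }i<J .
\end{equation}
For the second inequality, block $i$ alone contributes this much if $t_i<4\zeta$. Otherwise $i=\bar\jmath<J$, and $R^2-g_i^2\geq\sum_{j\leq i}a_j^2d_j^2\geq a_i^2$.

\textbf{The map $A''$.} For $0\leq j<J$, let
\[
 h_j=[\min\{g_j,g_0\}-R_j]_+/g_0\in[0,1],
\]
with $h_j=0$ if $g_0\leq0$. The map $A''$ multiplies block $l$ of $\x$ by $1-\max_{j<l}h_j$.

Consider two messages at distance $\delta$, labeled so that $g_0\geq g_0'$. If $g_0\leq0$, both outputs equal $\x$. Otherwise $|h_jg_0-h_j'g_0'|\leq\delta$, and so $|h_j-h_j'|\leq2\delta/g_0$. Under either message, block $l$ changes only if $R_{l-1}<g_0$. The sum of $a_l^2$ over these blocks is at most $g_0^2$. Hence $A''$ is $2$-Lipschitz in the message, and $A$ is $L_A$-Lipschitz.

Now let the message be $C_w(\x)$, and put $\bar h=\max_jh_j$. For $0<\tau<\bar h$, let $\y(\tau)$ be $\x$ with all blocks after $j$ set to zero, where $j$ is the first index with $h_j>\tau$. For $\bar h\leq\tau<1$, let $\y(\tau)=\x$. Then $A''(C_w(\x),\x)=\int_0^1\y(\tau)\,d\tau$. For $\tau<\bar h$ we have
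\[
 R^2-\|\y(\tau)-\xs\|^2\geq g_j^2-R_j^2\geq(g_j-R_j)^2\geq\tau^2R^2 .
\]
By convexity of the squared norm,
\begin{equation}\label{eq:A2}
 \|A''(C_w(\x),\x)-\xs\|^2\leq(1-\bar h^3/3)R^2 .
\end{equation}

\textbf{Contraction.} Eqs.~\eqref{eq:A1} and~\eqref{eq:A2} and convexity give
\[
 R^2-\|A(C_w(\x),\x)-\xs\|^2\geq(1-\zeta)(R^2-g_i^2)+\zeta\bar h^3R^2/3 .
\]
If $\bar h\geq\zeta$ or $g_i\leq(1-\zeta)R$, the right side is at least $\zeta^4R^2/3\geq(1-\sigma^2)R^2$. Otherwise $i<J$ and $(1-\zeta)R<g_i\leq R_i+\zeta R$, so that $R_i\geq(1-2\zeta)R$. By Eqs.~\eqref{eq:A1} and~\eqref{eq:rho}, the right side is then at least
\[
 (1-\zeta)(1-4\zeta)^2(1-2\zeta)^2(\rho^{-2}-1)R^2\geq(1-\sigma^2)R^2 .
\]
Hence every input $C_w$ gives a $\sigma$-linear algorithm.

\textbf{Counting.} Let $M$ be the largest integer with $L_AL_C\leq\lambda$. For fixed $\zeta$, in the limit of the theorem,
\[
 \log_2M\sim\log_2\lambda,\qquad J\sim(1-4\zeta)^5k^\star,\qquad m\sim Nd .
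\]
There are $F=M^{m(J-1)}$ inputs. Each position in which two words differ adds at least $2a_J^2\geq2\epsilon^2/D^2$ to the squared distance between their fixed points. If both fixed points lie in one ball of radius $\epsilon$, the number of such positions is therefore at most
\[
 2D^2=\frac2{\rho^{-2}-1}\leq\frac1{\ln(1/\rho)}=o(J).
\]
Thus we can take $F_0=2^JM^{m\,o(J)}$, and Eq.~\eqref{eq:count} gives
\[
 B^\star\geq(1-o(1))(1-4\zeta)^5Nd\,k^\star\log_2\lambda .
\]
Letting $\zeta\to0$ completes the proof.

\end{document}
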